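\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\e}{\mathbf e}
\newcommand{\m}{\mathbf m}
\newcommand{\w}{\boldsymbol\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\md}{mid}

\begin{document}
\title{\bf Hyperbolic Triangles and the Extreme M-Eigenvalues of Three-Dimensional Elasticity Tensors}
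\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest M-eigenvalue of an elasticity tensor decides strong ellipticity. Local methods bound it only from above, and the classical lower bound by sums of squares (polyconvexity) is not exact in three dimensions. This paper determines what that bound misses, for tensors with all 21 moduli. We first attach to each hyperbolic triangle an explicit family of energies, whose rank-one convexity reduces to the nonnegativity of one ternary quartic. We then prove that every strongly elliptic tensor is polyconvex or is the sum of a polyconvex tensor and a single such energy. This yields exact certificates for the extreme M-eigenvalues and describes, up to limits, all extreme rays of the cone of rank-one convex elasticity tensors. Finally, we show that the smallest M-eigenvalue has no semidefinite representation of any size, even on positive definite tensors, although it has one on trigonal tensors.

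\smallskip
\noindent{\bf Keywords:} Elasticity tensors; M-eigenvalues; Strong ellipticity; Extremal quasiconvex forms; Spectrahedral shadows

\noindent{\bf AMS Subject Classification (2020):} 15A18, 74B05, 90C22, 90C23, 14P10.
\end{abstract}

\section{Introduction}

Strong ellipticity is the basic stability condition of linear elasticity. It makes all plane wave speeds real and nonzero, and shear bands can form when it is lost. The tensors that satisfy it in the weak sense are also the translations used to bound the moduli of composites \cite{Mi02}. Han, Dai and Qi \cite{HDQ09,QDH09} expressed the condition as an eigenvalue problem.

\begin{definition}\label{d:el}
A tensor $\C=(c_{ijkl})\in\R^{3\times3\times3\times3}$ with $c_{ijkl}=c_{jikl}=c_{klij}$ is an {\bf elasticity tensor}. Its biquadratic form is $f(\x,\y)=\sum c_{ijkl}x_iy_jx_ky_l$.
\end{definition}

Such a tensor has 21 independent components. The averages $\frac12(c_{ijkl}+c_{kjil})$ form a hierarchically symmetric tensor in the sense of \cite{DS26}, with the same $f$. A general $3\times3$ biquadratic form has 36 coefficients, and our structure theorems concern the 21-dimensional class.

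\begin{definition}[\cite{HDQ09,QDH09}]
A number $\lambda$ is an {\bf M-eigenvalue} of $\C$ if $\nabla_\x f=2\lambda\x$ and $\nabla_\y f=2\lambda\y$ for some unit vectors $\x,\y$. The smallest one is $\lambda_{\min}(\C)=\min_{\|\x\|=\|\y\|=1}f(\x,\y)$. The tensor is {\bf strongly elliptic} if $\lambda_{\min}>0$ and {\bf rank-one convex} if $\lambda_{\min}\ge0$.
\end{definition}

The largest M-eigenvalue is $-\lambda_{\min}(-\C)$, so we discuss only the smallest. Wang et al.\ \cite{WQZ09} proposed a power method for extreme M-eigenvalues, and inclusion intervals were derived in \cite{CCW20,LLL19}. Recently, Du and Song \cite{DS26} gave a shifted unconstrained formulation and a memory gradient method whose gradients tend to zero along a subsequence. Stationarity does not show that the computed M-eigenvalue is extreme. For that one must certify that a shifted tensor is rank-one convex.

The classical certificate is {\bf polyconvexity}, which means that $f$ is a sum of squares of bilinear forms. It is not necessary, either for general $3\times3$ forms \cite{Te39,Ch75} or for elasticity tensors \cite{Zh03,BKS19}. Harutyunyan and Milton \cite{HM17} set out to describe the missing forms through their extremals, and further criteria and examples appear in \cite{BS20,HH22}. The closest work to ours is by Harutyunyan and Amirkhanyan \cite{HA26}. They proved that rank-one convex orthotropic tensors are polyconvex and found a one-parameter family of non-polyconvex trigonal extreme rays. They also note that no explicit characterization like that of polyconvexity is known. In another direction, Scheiderer \cite{Sc18} showed that many cones of nonnegative forms have no semidefinite representation; see also \cite{BKT22,Fa21}. The direct application of his criterion to biquadratic forms translates $\x$ and $\y$ independently, which destroys the symmetries of Definition \ref{d:el}.

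Two questions arise. What must be added to polyconvexity to certify every strongly elliptic material? Can one semidefinite program do this for all materials? We answer both. The only missing certificates are, in suitable linear coordinates, the energies
\[
\sum_{i,j}S_{ij}m_im_j+E_{11}^2+E_{22}^2+E_{33}^2-2E_{11}E_{22}-2E_{22}E_{33}-2E_{11}E_{33}
\]
of the strain $E$. Here $m_i=E_{ii}-E_{jj}-E_{kk}+2E_{jk}\cos\theta_i$, and $\theta_1,\theta_2,\theta_3$ are the angles of a hyperbolic triangle (Theorems \ref{t:tri} and \ref{t:main}). The answer to the second question is no (Theorem \ref{t:nosdp}).

The paper is arranged as follows. Section 2 introduces these energies and decides when they are rank-one convex. Section 3 proves that they suffice and draws consequences for M-eigenvalues and extreme rays. Section 4 treats semidefinite representations, and Section 5 concludes.

\section{Triangle framework for M-eigenvalues of elasticity tensors}

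Let $\mathbb S^3$ be the space of real symmetric $3\times3$ matrices. We identify $\C$ with the quadratic form $q(E)=\sum c_{ijkl}E_{ij}E_{kl}$ on $\mathbb S^3$, write $q(E,F)$ for its polarization, and let $\K$ be the cone of rank-one convex $q$. From now on $(i,j,k)$ denotes a permutation of $(1,2,3)$. Put
\[
\x\odot\y=\tfrac12(\x\y^\top+\y\x^\top),\qquad \w=\x\times\y,
\]
so that $f(\x,\y)=q(\x\odot\y)$. We call $\x\odot\y$ a {\bf compatible} matrix with {\bf normal} $\w$. A matrix is compatible exactly when its middle eigenvalue $\md(E)$ is zero. These matrices are Zariski dense in the irreducible cubic $\det E=0$, so $f$ determines $q$. A {\bf zero} of $q$ is a nonzero compatible $E$ with $q(E)=0$. The cone $\K$ is invariant under the changes of coordinates $E\mapsto LEL^\top$ with $L$ invertible.

For $E=\x\odot\y$ we have
\[
\w\w^\top=-4\cof E,\qquad \|\x\|^2\|\y\|^2=q_0(E):=2\tr E^2-(\tr E)^2 .
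\]
Thus $\w^\top B\w$ is the form of an elasticity tensor for each $B\in\mathbb S^3$, and $\lambda\le\lambda_{\min}(q)$ if and only if $q-\lambda q_0\in\K$. Averaging a sum of squares over $\x\leftrightarrow\y$ shows that $q$ is polyconvex if and only if $f=\sigma(\x\odot\y)+\w^\top B\w$ with $\sigma$ and $B$ positive semidefinite; compare \cite{BKS19}.

\begin{lemma}\label{l:stat}
If $E$ is a zero of $q\in\K$ with normal $\w\ne\mathbf0$, then there is $c\in\R$ with $q(E,F)=-c\,\w^\top F\w$ for all $F\in\mathbb S^3$.
\end{lemma}
\begin{proof}
Write $E=\x\odot\y$ and $q(E,F)=\tr(MF)$ with $M\in\mathbb S^3$. Since $\nabla f(\x,\y)=\mathbf0$, we have $M\x=M\y=\mathbf0$.
\end{proof}

For $\theta\in(0,\pi)^3$ and $S\in\mathbb S^3$, define
\begin{gather*}
h(E)=4E_{jj}E_{kk}-(E_{jj}+E_{kk}-E_{ii})^2,\qquad
m_i(E)=E_{ii}-E_{jj}-E_{kk}+2E_{jk}\cos\theta_i,\\
T_{\theta,S}(E)=\m(E)^\top S\,\m(E)-h(E).
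\end{gather*}
The form $h$ does not depend on $i$. It is Heron's expression for sixteen times the squared area of a triangle with squared sides $E_{ii}$, and $-h$ is also the diagonal part of Choi's form \cite{Ch75}. The $m_i$ measure the failure of the law of cosines for the angles $\theta_i$.

\begin{definition}
A {\bf triangle form} is a form $E\mapsto T_{\theta,S}(LEL^\top)$ with $L$ invertible and $\theta_1+\theta_2+\theta_3<\pi$.
\end{definition}

Let $Z_i=\cos\theta_i(\e_j\e_j^\top+\e_k\e_k^\top)+2\e_j\odot\e_k$. It is compatible, with normal parallel to $\e_i$. The map $\m$ is invertible on diagonal matrices, and direct calculation gives
\begin{equation}\label{e:Z}
\ker\m=\operatorname{span}(Z_1,Z_2,Z_3),\qquad h(Z_i,F)=2F_{ii}\cos\theta_i .
\end{equation}

We next describe the compatible $E=\x\odot\y$ with $h(E)>0$. The diagonal entries are nonzero and have one sign. Replacing $E$ by $-E$ if needed, write $E_{ii}=a_i^2$ with $a_i>0$. The $a_i$ are the sides of a Euclidean triangle with angles $\alpha_i$, and $\sqrt h=2a_ja_k\sin\alpha_i$. Write $x_i=\varepsilon_ia_ie^{t_i}$ and $y_i=\varepsilon_ia_ie^{-t_i}$ with $\varepsilon_i=\pm1$. Then $E_{jk}=r_ia_ja_k$, where
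\[
r_i=\varepsilon_j\varepsilon_k\cosh s_i,\qquad s_i=|t_j-t_k| .
\]
Note that $r_1r_2r_3>0$ and $s_i\le s_j+s_k$. The vector $\mu=\m(E)/\sqrt{h(E)}$ satisfies
\begin{equation}\label{e:mu}
\cos\alpha_i+\mu_i\sin\alpha_i=r_i\cos\theta_i .
\end{equation}

The function $\alpha\mapsto(\cos\theta_i-\cos\alpha)/\sin\alpha$ maps $(0,\pi)$ onto $\R$, with derivative $(1-\cos\theta_i\cos\alpha)/\sin^2\alpha\ge\frac12$. Let $A_i$ be its inverse, and put
\[
\Theta(\mu)=\sum_iA_i(\mu_i),\qquad \Sigma=\{\mu\in\R^3:\Theta(\mu)=\pi\}.
\]
Then $\Theta(0)=\sum\theta_i$, and $\Sigma$ is a smooth surface. By \eqref{e:mu}, it consists of the vectors $\mu$ obtained when $r_1=r_2=r_3=1$, that is, when $E=\mathbf a\mathbf a^\top$. The following lemma is the key estimate.

\begin{lemma}\label{l:key}
Let $\sum\theta_i<\pi$, and let $E$ be compatible with $h(E)>0$ and positive diagonal. If $\Theta(\mu)\le\pi$ and $\Theta(-\mu)\le\pi$, then $r_1=r_2=r_3=1$.
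\end{lemma}
\begin{proof}
Label the angles so that $\theta_2,\theta_3$ are acute. Put $\alpha_i^\pm=A_i(\pm\mu_i)$ and $\psi_i(t)=\cos t+\mu_i\sin t$. Then $\psi_i>\cos\theta_i$ on $(-\alpha_i^-,\alpha_i^+)$ and $\psi_i<\cos\theta_i$ on $(\alpha_i^+,2\pi-\alpha_i^-)$, with equality at the endpoints.

If $\theta_i\le\pi/2$ and $r_i<0$, then $\psi_i(\alpha_i-\pi)=|r_i|\cos\theta_i\ge\cos\theta_i$, so $\alpha_i^-\ge\pi-\alpha_i$. Two such indices would give $\Theta(-\mu)>\pi$. Hence there is at most one.

{\it Case 1: $\theta_1\le\pi/2$.} Since $r_1r_2r_3>0$, all $r_i$ are positive, so $\alpha_i\le\alpha_i^+$. Equality holds for each $i$, because $\sum\alpha_i=\pi\ge\sum\alpha_i^+$. Thus $r_2=r_3=1$, and then $r_1=1$.

{\it Case 2: $\theta_1>\pi/2$.} We may assume $r_3>0$, so that $r_1$ and $r_2$ have the same sign. Put $\beta=(\alpha_1,\alpha_2,\alpha_3)$ if they are positive, and $\beta=(\alpha_1+\pi,\alpha_2-\pi,\alpha_3)$ otherwise. Then $\sum\beta_i=\pi$ and $\psi_i(\beta_i)=\cosh s_i\cos\theta_i$. Hence the numbers
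\[
p_1=\beta_1-\alpha_1^+,\quad n_1=2\pi-\alpha_1^--\beta_1,\qquad
p_i=\alpha_i^+-\beta_i,\quad n_i=\alpha_i^-+\beta_i\quad(i=2,3)
\]
are nonnegative. The hypotheses on $\Theta$ say that
\begin{equation}\label{e:pn}
p_1\ge p_2+p_3,\qquad n_1\ge n_2+n_3 .
\end{equation}
For each $i$, the numbers $p_i,n_i$ are the distances from $\beta_i$ to the ends of the arc on which the sinusoid $\psi_i/\cos\theta_i$ is at least $1$. Therefore $0<p_i+n_i<\pi$ and $\cosh s_i=\cos\frac{p_i-n_i}2\big/\cos\frac{p_i+n_i}2$. Equivalently,
\[
\tau_i:=\tanh\frac{s_i}2=\Bigl(\tan\frac{p_i}2\,\tan\frac{n_i}2\Bigr)^{1/2}.
\]
By \eqref{e:pn}, superadditivity of the tangent and the Cauchy--Schwarz inequality, $\tau_1\ge\tau_2+\tau_3$. On the other hand, $s_1\le s_2+s_3$ gives $\tau_1\le(\tau_2+\tau_3)/(1+\tau_2\tau_3)$. So $\tau_1=\tau_j$ and $\tau_k=0$, where $\{j,k\}=\{2,3\}$.

If $\tau_1>0$, then \eqref{e:pn} forces $p_1=p_j$ and $n_1=n_j$, and so $p_k+n_k=0$, which is impossible. Thus all $s_i$ vanish. Finally $n_1\ge n_3>0$, so $p_1=0$ and $\beta_1=\alpha_1^+<\pi$. This means that $r_1$ and $r_2$ are positive.
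\end{proof}

We can now show that a triangle form need only be tested on longitudinal waves $\x=\y$.

\begin{theorem}\label{t:tri}
Let $T=T_{\theta,S}$ with $\sum\theta_i<\pi$. The following are equivalent.

(1) $T\in\K$.

(2) $T(\vv\vv^\top)\ge0$ for all $\vv\in\R^3$.

(3) $\mu^\top S\mu\ge1$ for all $\mu\in\Sigma$.

\noindent If they hold, then $S\succ0$, $T$ is not polyconvex, and the zeros of $T$ of rank two are exactly the nonzero multiples of $Z_1,Z_2,Z_3$. Moreover, each zero $\vv\vv^\top$ with $\m\neq\mathbf0$ has $h>0$ and $\mu\in\Sigma$.
\end{theorem}
\begin{proof}
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) are clear. Assume (3). If $\mu\ne0$, one of $\pm\mu$ has a positive entry and a second nonnegative entry. Along that ray, $\Theta$ starts below $\pi$ and tends to a limit above $\pi$. So every line through $0$ meets $\Sigma$, and $S\succ0$. The open ellipsoid $\mu^\top S\mu<1$ contains $0$ and misses $\Sigma$. Hence $\Theta\le\pi$ on its closure.

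Let $E$ be compatible with $T(E)\le0$. If $h(E)>0$, normalize its sign as above. Both $\pm\mu$ lie in the closed ellipsoid, so Lemma \ref{l:key} shows that $E$ has rank one and $\mu\in\Sigma$. Then $T(E)=0$ by (3). If $h(E)\le0$, then $\m(E)=\mathbf0$ and $h(E)=T(E)=0$. This proves (1) and the last assertion.

By \eqref{e:Z}, each $Z_i$ is a zero. Conversely, we have just seen that a zero of rank two has the form $E=\sum u_iZ_i$. The functional $T(E,\cdot)=-h(E,\cdot)$ involves only diagonal entries. By Lemma \ref{l:stat}, either the normal of $E$ is parallel to some $\e_i$, or this functional vanishes. In the first case $E\e_i=\mathbf0$, so $u_j=u_k=0$. In the second case $u_i\cos\theta_i=0$ for all $i$, and at most one angle is right. In both cases $E$ is a multiple of one $Z_i$.

Finally, suppose that $T(\x\odot\y)=\sigma(\x\odot\y)+\w^\top B\w$ with $\sigma,B\succeq0$. The zeros $Z_i$ force $B=0$, so $T=\sigma$. But if $\theta_2,\theta_3$ are acute, then $T(Z_2+Z_3)=-4\cos\theta_2\cos\theta_3<0$.
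\end{proof}

\begin{remark}\label{r:S}
Nonnegative ternary quartics are sums of squares \cite{Hi88}, so (2) is one $6\times6$ linear matrix inequality in $S$ and six auxiliary variables. It is feasible for every hyperbolic triangle. Indeed, let $\delta=\pi-\sum\theta_i$ be its area. Since $A_i'\le2$, we have $\delta\le2\sqrt3\,\|\mu\|$ on $\Sigma$, so $S=12\delta^{-2}I$ satisfies (3).
\end{remark}

\begin{example}\label{x:eq}
Let $\cos\theta_i=2/3$ for all $i$, and let
\[
T=3(m_1+m_2+m_3)^2+\tfrac3{10}\sum_{i<j}(m_i-m_j)^2-h .
\]
Expansion gives $T(\vv\vv^\top)=\frac45\sum_{i<j}(v_i-v_j)^2(2v_i+2v_j-3v_k)^2$. By Theorem \ref{t:tri}, $\lambda_{\min}(T+\lambda q_0)=\lambda$ for every $\lambda$, and polyconvexity does not certify this value. This tensor is trigonal, like the examples of \cite{HA26}, and serves only as an illustration.
\end{example}

\section{A normal form for strong ellipticity and its consequences}

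In this section we prove that no other certificates are needed. The first step shows that three zeros already force a triangle.

\begin{theorem}\label{t:rigid}
Suppose that $q\in\K$ has three zeros with linearly independent normals. Then $q$ is positive semidefinite or is a triangle form.
\end{theorem}
\begin{proof}
Assume that $q$ is not positive semidefinite. After a change of coordinates, the zeros $E_1,E_2,E_3$ are indefinite of rank two and $E_i\e_i=\mathbf0$. By Lemma \ref{l:stat},
\begin{equation}\label{e:c}
q(E_i,F)=-c_iF_{ii},\qquad\text{and hence}\qquad c_i(E_j)_{ii}=c_j(E_i)_{jj}.
\end{equation}

{\it Step 1: signs.} The function $\md$ is odd, so every two-dimensional subspace of $\mathbb S^3$ contains a nonzero compatible matrix. Thus $q$ has exactly one negative eigenvalue, a fact due to Zhang \cite{Zh03}. Write $q=\|\xi\|^2-t^2$, where $t$ and the components of $\xi$ are independent linear forms. The open convex cone $\N=\{t>\|\xi\|\}$ contains no compatible matrix. Choose the sign of $t$ so that $\md>0$ on $\N$, and the signs of the $E_i$ so that $E_i\in\overline\N$.

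For $F\in\N$ and small $\epsilon>0$ we have $0<\md(E_i+\epsilon F)=\epsilon F_{ii}+O(\epsilon^2)$. So all matrices in $\overline\N$ have nonnegative diagonal, and those in the open set $\N$ have positive diagonal. Since $q(E_i,F)\le0$, it follows that $c_i\ge0$.

If $c_i,c_j>0$, the functionals $q(E_i,\cdot)$ and $q(E_j,\cdot)$ are independent. The Cauchy--Schwarz inequality is then strict, so $q(E_i,E_j)<0$ and $(E_j)_{ii}>0$. If $c_i=0$, then $\pm E_i\in\ker q\subset\overline\N$, so $E_i$ has zero diagonal. In that case $E_i$ is a multiple of $\e_j\odot\e_k$, and $q$ does not depend on the $(j,k)$ entry.

{\it Step 2: vanishing multipliers.} Suppose that $c_1=c_2=0$. Choose $F\in\N$ so close to $E_3$ that its $\{1,2\}$ block is indefinite, and factor that block as $(x_1,x_2)\odot(y_1,y_2)$. With $x_3=1$ and $y_3=F_{33}$ we get $q(\x\odot\y)=q(F)<0$, a contradiction. So at most one $c_i$ vanishes.

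Suppose next that $c_1=0$ and $(E_3)_{11}=0$. For small $\epsilon>0$, the matrix $F=E_3+\epsilon E_2$ has $q(F)<0$, and its $\{1,2\}$ and $\{1,3\}$ blocks are indefinite. These are open conditions, so we may perturb $F$ to make $F_{11}\ne0$. Factor the two blocks as $(1,x_l)\odot(F_{11},y_l)$, $l=2,3$. Again $q(\x\odot\y)=q(F)<0$, a contradiction. So $c_1=0$ implies $(E_3)_{11}>0$, and likewise $(E_2)_{11}>0$.

{\it Step 3: normalization.} The numbers
\begin{equation}\label{e:cos}
(E_i)_{jj}(E_i)_{kk}\big/(E_i)_{jk}^2\in[0,1)
\end{equation}
do not change when the coordinates are rescaled. Relabel so that the least of them has $i=1$. By Steps 1 and 2, $c_2,c_3>0$, and the nonzero blocks of $E_2$ and $E_3$ have positive diagonal. Rescale the second and third coordinates by nonzero factors, and $E_2,E_3$ by positive factors, so that $E_2=Z_2$ and $E_3=Z_3$ with acute $\theta_2,\theta_3$.

By \eqref{e:c}, there is $\kappa>0$ with $c_i=2\kappa\cos\theta_i$ for $i=2,3$, and $(E_1)_{22}=(E_1)_{33}=c_1/(2\kappa)$. Dividing $E_1$ by $(E_1)_{23}$, we obtain $E_1=Z_1$ and $c_1=2\kappa\cos\theta_1$ with $\theta_1\in(0,\pi)$. The numbers \eqref{e:cos} are the $\cos^2\theta_i$. By \eqref{e:Z}, the kernel of $q+\kappa h$ contains $\ker\m$. Hence $q=\kappa T_{\theta,S}$ for some $S$, and $\kappa$ can be absorbed into the change of coordinates.

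{\it Step 4: the triangle is hyperbolic.} Suppose that $\sum\theta_i\ge\pi$. Since $|\cos\theta_1|\le\min\{\cos\theta_2,\cos\theta_3\}$, we have $\max\{\theta_2,\theta_3\}\le\pi-\theta_1\le\theta_2+\theta_3$. So the segment
\[
\alpha_2+\alpha_3=\pi-\theta_1,\qquad\alpha_2\le\theta_2,\quad\alpha_3\le\theta_3
\]
is nonempty and lies in $\alpha_2,\alpha_3\ge0$. On it the ratios $\cos\alpha_i/\cos\theta_i$, $i=2,3$, are at least $1$, and each equals $1$ at an endpoint. At some point they therefore have a common value $\cosh s$. There $\alpha_2>0$, since $\alpha_2=0$ would give $\alpha_3=\theta_3$ and unequal ratios. Similarly $\alpha_3>0$.

Take $\alpha_1=\theta_1$, $a_i=\sin\alpha_i$, $\varepsilon_i=1$ and $(t_1,t_2,t_3)=(s,0,0)$. The resulting compatible matrix has $h>0$, and $\mu=0$ by \eqref{e:mu}. So $q$ is negative there, a contradiction.
\end{proof}

To produce three zeros we use the argument of John's ellipsoid theorem \cite{Jo48}.

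\begin{lemma}\label{l:john}
Let $Y$ be compact, and let $\varphi:Y\to(0,\infty)$ and $\uu:Y\to\R^3$ be continuous, with $\uu(Y)$ spanning $\R^3$. There is $B\succ0$ with $\uu^\top B\uu\le\varphi$ on $Y$ such that the set $Y_0$ where equality holds has the following properties.

(1) If $H\in\mathbb S^3$ and $\uu^\top H\uu<0$ on $Y_0$, then $\tr(B^{-1}H)\le0$.

(2) $\uu(Y_0)$ spans $\R^3$.
\end{lemma}
\begin{proof}
The matrices $B\succeq0$ with $\uu^\top B\uu\le\varphi$ form a compact set, which contains a positive definite matrix. Let $B$ maximize the determinant on it. For $H$ as in (1), compactness of $Y$ shows that $B+\epsilon H$ lies in this set for small $\epsilon>0$. This gives (1). If (2) fails, choose coordinates with $B=I$ and $u_3=0$ on $Y_0$. Since $\uu\ne\mathbf0$ on $Y_0$, the matrix $H=\diag(-1,-1,3)$ contradicts (1).
\end{proof}

We now obtain the main result.

\begin{theorem}\label{t:main}
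An elasticity tensor is strongly elliptic if and only if $f(\vv,\vv)>0$ for all $\vv\ne\mathbf0$ and
\begin{equation}\label{e:nf}
f(\x,\y)=g(\x\odot\y)+(\x\times\y)^\top B\,(\x\times\y),
\end{equation}
where $B\succ0$ and $g$ is either positive semidefinite or a triangle form.
\end{theorem}
\begin{proof}
Suppose that the conditions hold. Then $g(\vv\vv^\top)=f(\vv,\vv)>0$, so $g\in\K$, by Theorem \ref{t:tri} in the triangle case. Thus $f>0$ when $\x\times\y\ne\mathbf0$, and by hypothesis also when $\x,\y$ are parallel and nonzero.

Conversely, apply Lemma \ref{l:john} on the product of the unit spheres with $\varphi=f$ and $\uu=\x\times\y$. The form $g$ defined by \eqref{e:nf} lies in $\K$ and has three zeros with independent normals. Theorem \ref{t:rigid} completes the proof.
\end{proof}

Applying this to $q-\lambda q_0$ certifies every strict lower bound on the M-spectrum.

\begin{corollary}
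Let $\lambda_L=\min_{\|\vv\|=1}f(\vv,\vv)$. Then $\lambda<\lambda_{\min}(\C)$ if and only if $\lambda<\lambda_L$ and $f-\lambda\|\x\|^2\|\y\|^2$ has the form \eqref{e:nf}.
\end{corollary}

We turn to extreme rays. Call a triangle form in $\K$ {\bf tight} if the ellipsoid $\mu^\top S\mu=1$ touches $\Sigma$ at three linearly independent points. Example \ref{x:eq} is tight, with contact points given by the permutations of $\vv=(1,2,2)$.

\begin{theorem}\label{t:ext}
(1) Every tight triangle form spans an exposed, hence extreme, ray of $\K$. Tight forms exist for every hyperbolic triangle.

(2) Every strongly elliptic form is polyconvex, or is the sum of a polyconvex form and one tight triangle form.

(3) Every extreme ray of $\K$ is spanned by the square of a linear form in $\x\odot\y$ or in $\x\times\y$, or by a limit of tight triangle forms.
\end{theorem}
\begin{proof}
Let $T=T_{\theta,S}$ be tight, with contact points $\mu^1,\mu^2,\mu^3$. Suppose that $q\in\K$ vanishes at $Z_1,Z_2,Z_3$ and at the three rank-one zeros of $T$ given by the $\mu^l$. Lemma \ref{l:stat} gives \eqref{e:c} with $E_i=Z_i$, so $c_i=2\kappa\cos\theta_i$ for some real $\kappa$. By \eqref{e:Z}, $q=\kappa T+\m^\top S'\m$ for some $S'$.

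On $\Sigma$, both $q/h$ and $T/h$ attain the minimum $0$ at $\mu^l$. Hence $S'\mu^l$ is orthogonal to $\mu^l$ and to the tangent plane of $\Sigma$ at $\mu^l$. That plane is $(S\mu^l)^\perp$, which does not contain $\mu^l$. So $S'\mu^l=0$ for all $l$, and $q=\kappa T$. Thus the sum of the six evaluations exposes the ray of $T$.

Now let $T_{\theta,S}(\vv\vv^\top)>0$ for $\vv\ne\mathbf0$. Apply Lemma \ref{l:john} to this function on the unit sphere, with $\uu=\m(\vv\vv^\top)$. We obtain $B'\succ0$ such that $T_{\theta,S-B'}$ is tight, by Theorem \ref{t:tri}. Since $T_{\theta,S}=T_{\theta,S-B'}+\m^\top B'\m$, Theorem \ref{t:main} gives (2).

To finish (1) we need such an $S$ for each $\theta$. Take $S\succ12\delta^{-2}I$. By Remark \ref{r:S}, a zero $\vv\vv^\top$ of $T=T_{\theta,S}$ has $\m=\mathbf0$, so $\vv\vv^\top=\sum u_iZ_i$. Stationarity gives $T(\vv\vv^\top,\vv\odot\e_i)=0$, that is, $u_iv_i\cos\theta_i=0$ for all $i$. As $u_i=v_jv_k$, some $v_i$ vanishes. Then $\vv\vv^\top=u_iZ_i$, which forces $\vv=\mathbf0$. So $T(\vv\vv^\top)>0$ for $\vv\ne\mathbf0$, as required.

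Finally, by (2), a compact base of $\K$ is the closed convex hull of its squares and tight forms. By Milman's converse to the Krein--Milman theorem, its extreme points lie in the closure of that set. The squares form a closed set, so (3) follows.
\end{proof}

The certificate can be sought by unconstrained minimization, as in \cite{DS26}, if three waves are used in place of one. For three pairs $(\x_i,\y_i)$, let $W$ be the matrix with columns $\x_i\times\y_i$. Where $\det W\neq0$, put
\[
\Phi=\sum_{i=1}^3f(\x_i,\y_i)-\log\bigl((\det W)^2\bigr).
\]
At a critical point set $B=(WW^\top)^{-1}$ and define $g$ by \eqref{e:nf}. The critical point equations say that $g(\x\odot\y)$ has zero gradient, and hence value zero, at each of the three pairs. Call the critical point {\bf hyperbolic} if $g$ is a triangle form.

\begin{theorem}
Suppose that $q$ is not polyconvex and that $f(\vv,\vv)>0$ for $\vv\ne\mathbf0$. Then $q$ is strongly elliptic if and only if $\Phi$ has a hyperbolic critical point. In that case these points are exactly the global minimizers of $\Phi$.
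\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{t:main}. Next, any decomposition \eqref{e:nf} with $g\in\K$ and $B\succ0$ gives
\begin{equation}\label{e:phi}
\Phi\ge\tr(W^\top BW)-\log\det(W^\top BW)+\log\det B\ge3+\log\det B .
\end{equation}
Equality holds exactly when $g$ vanishes at the three pairs and $W^\top BW=I$. So hyperbolic critical points are global minimizers.

Let $q$ be strongly elliptic, and take $B$ from Lemma \ref{l:john}. Since $q$ is not polyconvex, $g$ is a triangle form. By Theorem \ref{t:tri} it has exactly three zeros up to scaling. Let $W$ consist of their normals. By Lemma \ref{l:john}(1), $\tr((W^\top BW)^{-1}H)\le0$ for every $H$ with negative diagonal. So $W^\top BW$ is diagonal, and it equals $I$ after rescaling the pairs. Thus the bound \eqref{e:phi} is attained. Every global minimizer then has $(WW^\top)^{-1}=B$ and is hyperbolic.
\end{proof}

\begin{remark}
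The angles are read off from the three waves as in Step 3 of Theorem \ref{t:rigid}. Thus a stationary point of $\Phi$, computed for $q-\lambda q_0$ by any gradient method, can prove the global bound $\lambda<\lambda_{\min}$. We do not claim that every run reaches such a point.
\end{remark}

\section{Semidefinite programming results}

A {\bf spectrahedral shadow} is a set $\{p:M(p,u)\succeq0\text{ for some }u\}$, where $M$ is an affine map into symmetric matrices of some size. If $\K$ were such a set, a single semidefinite program with constraints affine in the moduli would compute $\lambda_{\min}$ for all materials.

\subsection{Analysis of general tensors}

We follow the strategy of Scheiderer \cite{Sc18}; substitution of powers was used for a similar purpose in \cite{BKT22}. The new ingredient is a right-angled triangle form, examined near the longitudinal waves. The next two lemmas are standard (see \cite{GPT13,Sc18,Fa21} for the first), and we recall their proofs.

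\begin{lemma}\label{l:sos}
If $\K'\subset\K$ is a spectrahedral shadow, there is a finite-dimensional space $U$ of semialgebraic functions of $(\x,\y)$ such that $q(\x\odot\y)$ is a sum of squares of elements of $U$ for every $q\in\K'$.
\end{lemma}
\begin{proof}
Restrict $M(q,u)$ to the affine hull of its feasible set and remove the common kernel. The inequality is then strictly feasible. By semidefinite duality, for each $(\x,\y)$ there are $Y\succeq0$ and $y_0\ge0$ with $q(\x\odot\y)=\tr(YM(q,u))+y_0$ on this hull. They can be chosen semialgebraically in $(\x,\y)$. Since $\tr(YM)=\|M^{1/2}Y^{1/2}\|_F^2$, we let $U$ be spanned by $\sqrt{y_0}$ and the entries of $Y^{1/2}$.
\end{proof}

\begin{lemma}\label{l:pui}
Let $\phi(a,b,r)$ be semialgebraic on $\R^2\times(0,\infty)$. For every $(a_0,b_0)$ outside an algebraic curve there are $\nu,N\ge1$ such that $\tau^N\phi(a,b,\tau^\nu)$ agrees for $\tau>0$ with a real analytic function near $(a_0,b_0,0)$.
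\end{lemma}
\begin{proof}
Outside the zero set of some nonzero polynomial, $\phi$ is continuous and is a root of a squarefree polynomial $F$ with coefficients in $\R[a,b,r]$. Multiply the first polynomial by the leading coefficient and the discriminant of $F$. Write the product as $r^l\Delta$ with $\Delta(a,b,0)\not\equiv0$.

If $\Delta(a_0,b_0,0)\ne0$, the roots of $F$ form a finite unramified covering of a small complex polydisc with $\{r=0\}$ removed. This set has fundamental group $\mathbb Z$, so the roots become single valued after a substitution $r=\tau^\nu$. They grow at most like a power of $1/|\tau|$, so they have at most a pole along $\tau=0$. By continuity, $\phi$ is one of them.
\end{proof}

\begin{theorem}\label{t:nosdp}
The cone $\K$ is not a spectrahedral shadow. Neither is the set
\[
\{(q,\lambda):\ q\text{ is positive definite and }\lambda\le\lambda_{\min}(q)\}.
\]
\end{theorem}
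\begin{proof}
Let $\theta=(\pi/2,\pi/6,\pi/6)$, and take $T=T_{\theta,S}\in\K$ from Remark \ref{r:S}. It does not involve $E_{23}$. Put
\[
\x(a,b,r)=(1,a+r,b+r),\qquad\y(a,b,r)=(1,a-r,b-r).
\]
For $E=\x\odot\y$ we have
\[
(E_{11},E_{12},E_{13},E_{22},E_{33})=(1,\,a,\,b,\,a^2-r^2,\,b^2-r^2).
\]
Let $p(a,b,r)=T(\x\odot\y)$, a polynomial of degree four.

{\it Step 1: for no $\nu\ge1$ is $p(a,b,\tau^\nu)$ a sum of squares in $\R[a,b,\tau,\tau^{-1}]$.} Suppose it equals $\sum g_l^2$. Give $a,b,\tau$ the weights $1,1,1/\nu$. Extreme terms of a sum of real squares cannot cancel. So the $g_l$ are polynomials of weighted degree at most $2$, and their parts of weight $2$ are quadratic forms in $a$, $b$ and $r=\tau^\nu$.

The squares of these parts add up to $T(\diag(0,a^2-r^2,b^2-r^2))$. Hence each part vanishes at the four points $(a,b,r)=(\pm1,\pm1,1)$, and so has no term $ab$. It follows that each $g_l(a,b,0)$ is a combination of $1,a,b,a^2,b^2$. The only quadratic relations among these five monomials are $1\cdot a^2=a\cdot a$ and $1\cdot b^2=b\cdot b$. Therefore
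\[
T=\sigma+\gamma_2(E_{11}E_{33}-E_{13}^2)+\gamma_3(E_{11}E_{22}-E_{12}^2),\qquad\sigma\succeq0 .
\]
Evaluating at the zeros $Z_2$ and $Z_3$ gives $\gamma_2,\gamma_3\ge0$. At $Z_2+Z_3$ both minors equal $1/2$, whereas $T=-3$. This is a contradiction.

{\it Step 2: a family of tensors.} Let $L\vv=(\epsilon v_1,\,v_2-a_0v_1,\,v_3-b_0v_1)$ and $q_{\epsilon,a_0,b_0}(E)=T(LEL^\top)$. These forms lie in $\K$. As $(\epsilon,a_0,b_0)\to0$ they tend to $q_*(E)=T(\diag(0,E_{22},E_{33}))$. This form is positive definite in $(E_{22},E_{33})$, because $h\le0$ and $\m$ is injective on such diagonal matrices. The form $q_0$ is positive definite on $\{E_{22}=E_{33}=0\}$. So $q_*+\lambda_0q_0\succ0$ for some $\lambda_0>0$.

If the second set in the theorem were a shadow, its slice at $\lambda_0$ would show that $\{q\in\K:q+\lambda_0q_0\succ0\}$ is one. For both assertions it therefore suffices to exclude a shadow $\K'\subset\K$ that contains $q_{\epsilon,a_0,b_0}$ for all small $\epsilon,a_0,b_0$.

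{\it Step 3: passage to the limit.} Given such a $\K'$, take $U$ from Lemma \ref{l:sos} and restrict it to the pairs $(\x(a,b,r),\y(a,b,r))$. By Lemma \ref{l:pui} we can fix a small $(a_0,b_0)$ and a common $\nu$ such that all elements of $U$ become convergent series in $a-a_0$, $b-b_0$ and $\tau=r^{1/\nu}$, with finitely many negative powers of $\tau$.

Use the weights of Step 1. Choose a basis $\phi_1,\dots,\phi_n$ of this space of series whose parts of lowest weight, $\phi_1^0,\dots,\phi_n^0$, are linearly independent. Let $d_l$ be the weight of $\phi_l^0$, and evaluate at $(a_0+\epsilon a,\,b_0+\epsilon b,\,\epsilon^{1/\nu}\tau)$ with $(a,b,\tau)\in[1,2]^3$. Then $\phi_l=\epsilon^{d_l}(\phi_l^0(a,b,\tau)+o(1))$ uniformly as $\epsilon\to0^+$, while $q_{\epsilon,a_0,b_0}$ takes the value $\epsilon^4p(a,b,\tau^\nu)$. Hence there are matrices $G_\epsilon\succeq0$ with
\[
p(a,b,\tau^\nu)=(\phi^0+o(1))^\top G_\epsilon\,(\phi^0+o(1))\qquad\text{on }[1,2]^3 .
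\]
The matrix $\int\phi^0(\phi^0)^\top$ over the cube is positive definite, so integration shows that $G_\epsilon$ is bounded. A limit point $G\succeq0$ gives $p(a,b,\tau^\nu)=(\phi^0)^\top G\phi^0$, contrary to Step 1.
\end{proof}

\begin{remark}
In particular, there is no $d$ such that $(\|\x\|^2\|\y\|^2)^df$ is a sum of squares for every rank-one convex elasticity tensor. The theorem does not exclude tests whose data depend nonlinearly on the moduli, such as those of Section 3.
\end{remark}

\subsection{Analysis of trigonal tensors}

A tensor is trigonal if it is invariant under the permutations of some orthonormal basis. Fix this basis. Let $\rho$ exchange the last two coordinates, and let $\Pi$ be its mirror plane. Polyconvexity is not exact in this class \cite{HA26}, but another semidefinite test is.

\begin{theorem}
For a trigonal tensor, $\lambda_{\min}$ is attained at a pair with $\y=\x$, with $\y=\rho\x$, or with $\x\in\Pi$. Consequently, writing $f_\lambda=f-\lambda\|\x\|^2\|\y\|^2$, we have $\lambda\le\lambda_{\min}$ if and only if $f_\lambda(\vv,\vv)$, $f_\lambda(\vv,\rho\vv)$ and $f_\lambda|_{\Pi\times\R^3}$ are sums of squares.
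\end{theorem}
\begin{proof}
Replace $q$ by $q-\lambda_{\min}q_0\in\K$, and let $E=\x\odot\y$ be a zero. We may assume $\w\ne\mathbf0$. It suffices to find a zero with $\rho E\rho=\pm E$. Indeed, by unique factorization, either $\y$ is then parallel to $\rho\x$, or both vectors are eigenvectors of $\rho$. In the latter case they are parallel or one lies in $\Pi$. Let $\mathbf1=(1,1,1)$.

{\it Case 1: $q\succeq0$, or $\w$ is parallel to $\mathbf1$.} Then $q(E,\rho E\rho)=0$, using Lemma \ref{l:stat} in the second situation. So $F=E-\rho E\rho$ satisfies $q(F)=0$. Every matrix with $\rho F\rho=-F$ is compatible. Thus $F$ is the required zero, or $F=0$ and $E$ is.

{\it Case 2: $\w\perp\mathbf1$.} The plane of $\x,\y$ contains the axis $\R\mathbf1$. Rotate the pair about this axis, measuring the angle $t$ from a position in $\Pi$. The value of $f$ is an even trigonometric polynomial in $t$ of degree at most four and period $2\pi/3$. It therefore equals $F_0+F_1\cos3t$. Its minimum is attained at $t=0$ or $t=\pi$, where the pair lies in $\Pi$.

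{\it Case 3: the remaining case.} The permutations of $\w$ span $\R^3$, and $q$ is not positive semidefinite. By Theorems \ref{t:rigid} and \ref{t:tri}, the zeros of rank two form exactly three lines. The involution $E\mapsto\rho E\rho$ fixes one of them.

The last assertion follows because nonnegative ternary quartics \cite{Hi88} and nonnegative $2\times3$ biquadratic forms \cite{Te39,Ca73} are sums of squares.
\end{proof}

\section{Conclusions}

We characterized strong ellipticity for all three-dimensional elasticity tensors. Polyconvexity must be supplemented by one family of energies, indexed by hyperbolic triangles, and a single member of it always suffices. This gives exact certificates for the extreme M-eigenvalues and a dense set of the non-polyconvex extreme rays; we have not listed the degenerate limits individually.

We also showed that these certificates cannot be merged into one semidefinite program. Among the eight symmetry classes, an exact program exists for the orthotropic class and its four subclasses by \cite{HA26}, and for the trigonal class by Section 4.2. None exists for the triclinic class. The monoclinic class remains open.

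\end{document}
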